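# THE EXACT RATE OF CONVERGENCE OF RANDOM MATRIX SPECTRA UNIFORMLY OVER ROW VARIANCES, FOR SUB-GAUSSIAN ELEMENTS

Claude

*Autonomous unpublished manuscript*

> Take a $p$ by $m$ matrix of independent, standardized, uniformly sub-Gaussian real elements, with $p/m$ tending to a limit in $(0,1)$. Multiply its rows by nonnegative factors, which may be chosen after the matrix has been seen. This paper finds how far the number of singular values above a threshold can then be driven from the number predicted by the limiting formula. If the factors range over an interval, the largest discrepancy is almost surely asymptotic to $(2\pi)^{-1}p^{1/2}\log p$. If they range over a fixed finite set $V$ with at least two members, it is asymptotic in probability to $\pi^{-1}(p\log|V|\log p)^{1/2}$. The case $V=\{0,1\}$ treats all principal submatrices of a sample covariance matrix at once. Both rates are already attained by permuting one fixed list of factors.

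*AMS subject classifications.* Primary 60B20; Secondary 60F15, 60G70, 62H25.

*Key words and phrases.* Singular values, uniform convergence, lower bounds, local laws, branching random walk.

**0. Introduction and notation.** Wachter (1978) identified the limiting distribution of the singular values of a matrix $(\sigma_iY_{ij})$ with independent elements. His Theorem 2.4 adds that the convergence in probability is uniform over bounded sequences $\sigma$. The supremum over $\sigma$ there stands outside the probability. That suffices for row variances which are random but independent of $Y$. It does not cover variables which are weighted or selected after inspection of the data.

We ask how far that theorem can be improved. We move the supremum inside the probability, drop the bound on $\sigma$, and measure the error in Kolmogorov distance. For sub-Gaussian elements we find the exact rate and its constant, which do not depend on the laws of the elements. These matrices satisfy Wachter's hypotheses, so our lower bounds limit every strengthening of his theorem in this direction. We do not claim the upper bounds under his weaker assumption of $2+\delta$ moments.

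Much is known for one fixed $\sigma$. Under regularity conditions on $\sigma$, the local laws of Knowles and Yin (2017) bound the error in the eigenvalue count by $p^\varepsilon$. For real Wigner matrices, Bourgade, Lopatto and Zeitouni (2023) show that the largest error in the bulk is asymptotic to $(\sqrt2/\pi)\log p$. This followed work of Claeys, Fahs, Lambert and Webb (2021) on unitary ensembles. The exceptional probabilities in these theorems are far too large to be summed over exponentially many $\sigma$. The inequalities of Guionnet and Zeitouni (2000) can be so summed, but they concern Lipschitz statistics and lose a power of $p$ when applied to counts.

For submatrices, Chatterjee and Ledoux (2009) treat most principal submatrices, and Borodin (2014) and Dumitriu and Paquette (2018) find the joint Gaussian fluctuations of a bounded number of them. We know of no earlier determination even of the order of the worst case in Kolmogorov distance.

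A heuristic explains the constants. The error in the count behaves like a Gaussian variable which gains variance $\pi^{-2}$ for each unit of logarithmic spectral scale. Only scales above $p^{-1/2}$ can be exploited by an exponentially large family, and they supply variance $(2\pi^2)^{-1}\log p$. A finite $V$ offers about $|V|^p$ nearly independent choices. An interval offers about $p^{p/4}$ distinguishable choices, arranged as in a branching random walk.

Section 1 deduces the theorem from a proposition on finite families of diagonal matrices. Section 2 represents the error as a martingale, with a remainder controlled outside an exponentially small event. No regularity of the limiting density is assumed, so edges and cusps are included. Section 3 compares the martingales with Gaussian fields.

Several ingredients come from earlier work. Adding columns one at a time goes back to Marchenko and Pastur (1967). Local laws along characteristics appear in Huang and Landon (2019) and von Soosten and Warzel (2019), and for two resolvents in Cipolloni, Erdős and Schröder (2024). Section 3 uses the smoothed maximum as in Chatterjee (2005), and approximate integration by parts as in Carmona and Hu (2006). Our use of bounded differences follows Guntuboyina and Leeb (2009).

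Throughout, $Y$ is an infinite matrix of independent real elements with
$$EY_{ij}=0,\qquad EY_{ij}^2=1,\qquad E\exp(Y_{ij}^2/A^2)\le 2 .$$
The dimensions $p=p(n)$ and $m=m(n)$ satisfy $p+m\le n$, $p/n\to\beta$ and $m/n\to\mu$, where $0<\beta<\mu$. We take $n$ large. Positive constants $c,C$ may depend on $A,\beta,\mu$ and the set $V$ below. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For a matrix, $\operatorname{Im}B=(B-B^*)/2i$. The columns of the $p$ by $m$ corner of $Y$ are $y_1,\dots,y_m$, and
$$W_j=m^{-1}\textstyle\sum_{l\le j}y_ly_l^*,\qquad W=W_m .$$

For $\sigma\in[0,\infty)^p$, the random spectrum $R_n\langle\sigma\rangle$ puts mass $1/n$ at each of the $p$ singular values of $n^{-1/2}(\sigma_iY_{ij})$, mass $1/n$ at each of their negatives, and the remaining mass at zero. Let $G_n\langle\sigma\rangle$ be the limit given by Wachter's Theorem 2.1 for the empirical law of $\sigma$ and the ratios $p/n$, $m/n$. It is the limit of the random spectrum under *replication*: take Gaussian elements and dimensions $lp,lm,ln$, repeat each $\sigma_i$ $l$ times, and let $l\to\infty$. It has no atoms away from zero. For $V\subset[0,\infty)$ put
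$$\Delta_n(V)=n\sup_{\sigma\in V^p}\ \sup_t\big|R_n\langle\sigma\rangle(-\infty,t]-G_n\langle\sigma\rangle(-\infty,t]\big| .$$
Let $N(\sigma,x)$ count the eigenvalues $\le x$ of $\operatorname{diag}(\sigma)W\operatorname{diag}(\sigma)$, and let $\bar N(\sigma,x)$ be the limit of $l^{-1}$ times this count under replication. By symmetry of the spectra,
$$\Delta_n(V)=\sup\{|N(\sigma,x)-\bar N(\sigma,x)|:\sigma\in V^p,\ x>0\}.$$

For a real diagonal $p$ by $p$ matrix $D$, let $N(D)$ count the nonpositive eigenvalues of $W-D$. By Marchenko and Pastur (1967), or Silverstein and Bai (1995), the empirical eigenvalue law of $W-D$ converges under replication to a law $\rho_D$. For $\operatorname{Im}z>0$, the function $g=g_D(z)=(p/m)\int(\lambda-z)^{-1}d\rho_D(\lambda)$ satisfies
$$mg=\operatorname{tr}(-D-w)^{-1},\qquad w=z-b,\qquad b=1/(1+g). \tag{0.1}$$
Put $\bar N(D)=p\rho_D(-\infty,0]$ and $X(D)=N(D)-\bar N(D)$. A *rearrangement* of $D$ or $\sigma$ is a permutation of its entries. Rearrangement does not change $\rho_D$.

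For a column $y$ and a fixed matrix $B$, write $[B]=y^*By-\operatorname{tr}B$, with a subscript $j$ when $y=y_j$. We use the Hanson–Wright inequality (Rudelson and Vershynin (2013)) in two forms:
$$\mathbb P\{|[B]|>t^{1/2}\|B\|_2+t\|B\|\}\le Ce^{-ct}, \tag{0.2}$$
$$\log E\exp[B]\le C\|B\|_2^2\qquad\text{for real $B$ with }\|B\|\le c. \tag{0.3}$$

We also use the bounded differences inequality and three further standard facts, for which see Vershynin (2018) and Boucheron, Lugosi and Massart (2013). First, $\mathbb P\{\|W\|>C\}\le e^{-n}$. Second, of two centered Gaussian fields, one with larger mean square increments has the larger expected maximum (Sudakov–Fernique). Third, suppose the finite index set of a centered Gaussian field with variances at most $v$ is split into $M$ parts. By Gaussian concentration, the expected maximum over some part is within $(2v\log M)^{1/2}$ of the expected maximum over the whole.

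**1. The worst row variances.** The main result is the following.

**THEOREM 1.1.** *Let $Y$, $p$ and $m$ be as in Section 0, and fix $V\subset[0,\infty)$.*

(1.1.1) *If $V$ contains an interval of positive length, then almost surely*
$$\frac{\Delta_n(V)}{p^{1/2}\log p}\to\frac1{2\pi}.$$

(1.1.2) *If $V$ is finite and $|V|\ge2$, then in probability*
$$\frac{\Delta_n(V)}{(p\log p)^{1/2}}\to\frac{(\log|V|)^{1/2}}{\pi}.$$

(1.1.3) *In each case there are nonrandom $\sigma^{(n)}\in V^p$ and $t_n$ for which the same limit holds when the suprema are restricted to rearrangements of $\sigma^{(n)}$ and to $t=t_n$.*

*If instead the elements are complex, with independent, uniformly sub-Gaussian real and imaginary parts of mean $0$ and variance $\frac12$, the limits are divided by $\sqrt2$.*

The probabilistic input is Proposition 1.2, proved in Sections 2 and 3. To state it, let $n^{1/2}\le K\le n^{1/2}\log n$, and let $C_*$ be the large constant fixed in Theorem 2.1. The function
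$$m\eta\operatorname{Im}g_D(i\eta)=p\int\frac{\eta^2}{\lambda^2+\eta^2}\,d\rho_D(\lambda)$$
increases from $0$ to $p$, since $\rho_D$ has a density by Lemma 1.3. Let $\eta_D$ be the point where it equals $C_*K$. With $w$ evaluated at $z=i\eta_D$, put
$$U_0(D)=(\operatorname{Im}w)(-D-w)^{-1}.$$
A prime marks a quantity belonging to a second matrix $D'$.

**PROPOSITION 1.2.** *Let $\mathcal D$ be a nonrandom set of at most $\exp(K^2)$ real diagonal matrices.*

(1.2.1) *Suppose $\mathcal D$ is split into at most $e^H$ cells, where $\log n\le H\le K^2$. Suppose any two members of a cell are rearrangements of each other and satisfy $|\operatorname{tr}U_0(U_0-U_0')^*|\le K$. Then*
$$\pi E\max_{\mathcal D}|X|\le(H\log n)^{1/2}+CK(\log\log n)^{1/2}.$$

(1.2.2) *Suppose all members of $\mathcal D$ are rearrangements of each other, and $\operatorname{Im}g_D(i\eta_D)\ge c_0>0$. Then there is a centered Gaussian field $Z$ on $\mathcal D$ such that, with $C$ depending also on $c_0$,*
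$$\pi E\max X\ge E\max Z-CK(\log\log n)^{1/2},$$
$$E(Z(D)-Z(D'))^2\ge2\log\big(n^{-1/2}\|U_0-U_0'\|_2^2\big)-C\log\log n .$$

**PROOF OF THEOREM 1.1.** We use the proposition together with Lemmas 1.3 and 1.4 below. Complex elements are treated at the end of Section 3.

By interlacing, replacing one column changes every $N(\sigma,x)$ by at most one. Hence
$$\mathbb P\{|\Delta_n-E\Delta_n|>t\}\le2\exp(-2t^2/m),$$
and likewise for the restricted suprema of (1.1.3). With the Borel–Cantelli lemma, this reduces all three claims to the asymptotics of expectations. Note that $\log p\sim\log n$.

*Upper bounds.* Let $D(\sigma,x)$ have entries $\min(x\sigma_i^{-2},n^{1/2})$, where $x/0=\infty$. Round these entries down to multiples of $n^{-1/2}$. Let $\mathcal D$ consist of all the rounded matrices and their translates by $Cn^{-1/2}I$, for one large integer $C$. Lemma 1.3 gives
$$E\Delta_n(V)\le E\max_{\mathcal D}|X|+Cn^{1/2}.$$

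If $V$ is finite, then $|\mathcal D|\le2(n+1)^{|V|}|V|^p$. Apply (1.2.1) with one-point cells, $K=Cn^{1/2}$ and $H=p\log|V|+O(\log n)$. This gives the upper bound in (1.1.2).

For general $V$ take $K=(n\log n)^{1/2}$. The entries of members of $\mathcal D$ take at most $n+C$ values. So $|\mathcal D|\le\exp(K^2)$, and there are at most $e^{Cn}$ rearrangement classes.

The $i$th entry of $U_0$ has the form $v(\phi_i)$, where $v(\phi)=e^{i\phi}\sin\phi$ and $0<\phi_i<\pi$. Split each class into cells according to the integers $\lfloor n^{1/4}\phi_i\rfloor$. We may then take $H=\frac14p\log n+Cn$. If $\Phi$ is a primitive of $v\,d\bar v/d\phi$, then
$$v(\phi)\big(\bar v(\phi)-\bar v(\phi')\big)=\Phi(\phi)-\Phi(\phi')+O(|\phi-\phi'|^2).$$
Within a cell the $\phi_i'$ are a permutation of the $\phi_i$, so the terms in $\Phi$ cancel on summation. Thus $|\operatorname{tr}U_0(U_0-U_0')^*|\le Cn^{1/2}\le K$. Now (1.2.1) gives the upper bound in (1.1.1).

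*Lower bounds.* Let $\Sigma$ be a set of at most $\exp(K^2)$ rearrangements of one $\sigma$ satisfying the hypothesis of Lemma 1.4, and take $x$ from that lemma. Lemmas 1.3 and 1.4 and (1.2.2) provide a Gaussian field on $\Sigma$ with
$$\pi E\max_\Sigma\big(N(\sigma,x)-\bar N(\sigma,x)\big)\ge E\max_\Sigma Z-CK(\log\log n)^{1/2}, \tag{1.1.4}$$
$$E(Z(\sigma)-Z(\sigma'))^2\ge2\log\big(n^{-1/2}\|\sigma-\sigma'\|_2^2\big)-C\log\log n. \tag{1.1.5}$$
Both lower bounds will come from such sets, which also proves (1.1.3).

For finite $V$, take $K=Cn^{1/2}$ and let $\sigma$ use the members of $V$ as nearly equally often as possible. It has $|V|^pe^{-o(p)}$ rearrangements. A Hamming ball of radius $p/\log n$ has $e^{o(p)}$ points. Greedy selection therefore gives a set $\Sigma$ of $|V|^pe^{-o(p)}$ rearrangements with $\|\sigma-\sigma'\|_2^2\ge cn/\log n$ for distinct members.

By (1.1.5), the increments of $Z$ dominate those of independent normal variables of variance $(\frac12-o(1))\log n$. Hence
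$$E\max Z\ge(1-o(1))(p\log|V|\log n)^{1/2},$$
and (1.1.2) follows.

Now let $V\supset[v_-,v_+]$ with $0<v_-<v_+$, and take $K=(n\log n)^{1/2}$. Put $Q=\lceil\exp\sqrt{\log n}\,\rceil$, and let $l$ be the largest integer with $(2Q)^{l+2}\le n^{1/4}$. Then $l\log Q\sim\frac14\log n$. Greedy selection gives $\mathcal C\subset\{0,\dots,Q-1\}^p$ with Hamming distances at least $p/\log n$ and $\log|\mathcal C|\sim p\log Q$. For $a=(a_1,\dots,a_l)\in\mathcal C^l$ define
$$\sigma(a)=v_-\mathbf 1+(v_+-v_-)\sum_{s=1}^l(2Q)^{-s}a_s\in V^p .$$

If $a$ and $a'$ first differ at level $s$, the later levels cancel at most half of the difference in any coordinate where $a_s$ and $a_s'$ differ. Therefore
$$\|\sigma(a)-\sigma(a')\|_2^2\ge c(2Q)^{-2s}n/\log n .$$
The right side of (1.1.5) is then at least $4(l+1-s)\log Q$.

Let $Z^0(a)=\sum_s\gamma(a_1,\dots,a_s)$, where the $\gamma$'s are independent centered normal variables of variance $2\log Q$. Its mean square increments are exactly $4(l+1-s)\log Q$. Choosing the best branch at each level shows that
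$$E\max Z^0\ge(1-o(1))\,l\,(2\log Q)^{1/2}(2\log|\mathcal C|)^{1/2}=(\tfrac12-o(1))p^{1/2}\log n .$$

The coordinates of the $\sigma(a)$ take at most $n^{1/4}$ values, so there are at most $(p+1)^{n^{1/4}}$ rearrangement classes. Restriction to a suitable single class $\Sigma$ thus lowers $E\max Z^0$ by only $O(n^{1/8}\log n)$. On that class, the Sudakov–Fernique inequality and (1.1.4) finish the proof. □

**LEMMA 1.3.** *Uniformly in $D$ and $z$, we have $c\le|b|\le C$, and $\rho_D$ has a density bounded by $C$. Both $N$ and $\bar N$ are nondecreasing in $D$, and $\bar N(D+tI)\le\bar N(D)+Cnt$ for $t>0$. On the event $\|W\|\le C$, every $D=D(\sigma,x)$ satisfies*
$$N(D)\le N(\sigma,x)\le N(D+C'n^{-1/2}I)$$
*for a constant $C'$. The same inequalities hold for $\bar N$.*

**PROOF.** Let $M=(-D-w)^{-1}$. By (0.1), $m\operatorname{Im}g=\|M\|_2^2\operatorname{Im}w$ and $\operatorname{Im}w>|b|^2\operatorname{Im}g$. Hence $|b|^2\|M\|_2^2<m$, and
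$$|1-b|=|bg|\le|b|\,p^{1/2}\|M\|_2/m<(p/m)^{1/2}.$$
This bounds $b$, $1/b$, $g$ and the density. Since $\rho_D$ has no atoms, inequalities between counts pass to the limit under replication. It remains to prove the displayed inequalities for $N$.

Define $\tilde\sigma\ge\sigma$ by $x\tilde\sigma_i^{-2}=D_{ii}$. Sylvester's law of inertia and monotonicity of singular values give $N(D)=N(\tilde\sigma,x)\le N(\sigma,x)$.

Let $\mathcal I=\{i:x\sigma_i^{-2}>n^{1/2}\}$. Let $M_0$ be the principal block of $W-D$ outside $\mathcal I$, and let $N_0$ count its nonpositive eigenvalues. Interlacing and Sylvester's law give $N(\sigma,x)\le N_0+|\mathcal I|$. On the other hand,
$$W-D-tI\le M_0\oplus(\|W\|+\|W\|^2/t-n^{1/2})I .$$
For $t=C'n^{-1/2}$ the second block is negative, so $N(D+tI)\ge N_0+|\mathcal I|$. □

**LEMMA 1.4.** *Suppose at least $p/3$ entries of $\sigma$ lie in a fixed interval $[v_-,v_+]\subset(0,\infty)$ and the others vanish. Then there is $x\in[c,C]$ such that $D=D(\sigma,x)$ has $\operatorname{Im}g_D(i\eta_D)\ge c$. For this $x$, any two rearrangements $\sigma,\sigma'$ satisfy $\|U_0-U_0'\|_2\ge c\|\sigma-\sigma'\|_2$.*

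**PROOF.** The Marchenko–Pastur law $\rho_0$ is supported in $[c,4]$. Hence, by monotonicity and interlacing, $\bar N(D(\sigma,x))$ rises from at most $2p/3$ to $p$ as $x$ crosses some fixed compact subinterval of $(0,\infty)$.

Given small $\eta$, cut that subinterval into $O(1/\eta)$ pieces of length at most $v_-^2\eta$. Across each piece $D(\sigma,x)$ increases by at most $\eta I$. At the left end of some piece we therefore have $\rho_D[0,\eta]\ge2c\eta$, and so $m\eta\operatorname{Im}g_D(i\eta)\ge cp\eta$. Take $\eta=C_*K/cp$. Then $\eta_D\le\eta$, and
$$\operatorname{Im}g_D(i\eta_D)=C_*K/(m\eta_D)\ge cp/m .$$

It follows that $c\le\operatorname{Im}w\le|w|\le C$. The $i$th entry of $U_0$ is thus a bi-Lipschitz function of $\sigma_i\in[v_-,v_+]$, of modulus at least $c$. When $\sigma_i=0$ it is $O(n^{-1/2})$. This proves the last claim. □

**2. A martingale for the eigenvalue count.** We add the columns one at a time while moving the spectral parameter along a straight line. The line is chosen so that the resolvent has almost no drift.

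Fix $D\in\mathcal D$, and evaluate $g$ and $b$ at $i\eta_D$. Put $u=\operatorname{Im}g$, $\zeta=bu$ and $\theta=|\zeta|\le1$. For $0\le j\le m$ define
$$z_j=i\eta_D-(1-j/m)b,\qquad\eta_j=\operatorname{Im}z_j,\qquad k_j=mu\eta_j=C_*K+(m-j)\theta^2,$$
$$U_j=\eta_j(W_j-D-z_j)^{-1},\qquad F_j=\operatorname{tr}U_j-m\eta_jg .$$
This agrees with the earlier definition of $U_0$, and $F_0=0$ by (0.1). We have
$$\|U_j\|\le1,\qquad\|U_j\|_2^2=\operatorname{Im}\operatorname{tr}U_j=k_j+\operatorname{Im}F_j .$$
In particular $k_0\le p$. Since $k_{j-1}-k_j=\theta^2$,
$$\textstyle\sum_j\theta^2/k_{j-1}\le\log n,\qquad\sum_j\theta^2/k_{j-1}^2\le1/k_m. \tag{2.0}$$
The martingale increments will be $[B_j]_j$, where
$$B_j=-\operatorname{Im}(\zeta U_{j-1})/k_{j-1}.$$

If $D'$ is a rearrangement of $D$, it has the same $z_j$, $k_j$ and $\zeta$. For such a pair put
$$T_j^+=k_j-(\zeta/\theta)^2\operatorname{tr}U_jU_j',\qquad T_j^-=k_j-\operatorname{tr}U_jU_j'^*,$$
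$$\hat T_j^\pm=\frac{T_0^\pm}{1+s_jT_0^\pm},\qquad s_j=\frac1{k_j}-\frac1{k_0}.$$

All our estimates hold on one family of events. Consider a triple $(D,D',J)$, where $D,D'\in\mathcal D$ and $J$ is a diagonal matrix of signs. At step $j$ write $U=U_{j-1}$, $U'=U'_{j-1}$ and $\tau=\operatorname{tr}U^2/\|U\|_2^2$. Call the following matrices *listed*:

- the products of at most three factors from $U,U',U'^*,J$;
- the matrix $U^2-\zeta\tau U$;
- the matrix $B_j$, its diagonal part, and $B_j-B_j'$.

They are boundedly many and are determined by $y_1,\dots,y_{j-1}$. Let $e_j$ be the least number $\ge1$ such that
$$|[B]_j|\le e_j^{1/2}\|B\|_2+e_j\|B\|\qquad\text{for all listed }B .$$
Let $\Omega_j$ be the event that $\sum_{l\le j}e_l\le C_0K^2$ for every triple. Successive conditioning in (0.2) gives $E\exp(c\sum e_j)\le C^m$. There are at most $\exp(3K^2)$ triples. So we can fix $C_0$, independently of $C_*$, such that $\mathbb P(\Omega_m)\ge1-\exp(-K^2)$.

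**THEOREM 2.1.** *For a sufficiently large constant $C_*$, the following hold on $\Omega_j$, for all $D\in\mathcal D$ and all rearrangements $D'\in\mathcal D$ of $D$:*
$$|F_j|\le C_*^{1/2}K\le k_j/10, \tag{2.1.1}$$
$$\textstyle\sum_i|(U_j)_{ii}|^2\le2k_j^2/k_0+CK\log n, \tag{2.1.2}$$
$$|T_j^\pm-\hat T_j^\pm|\le CK\log n. \tag{2.1.3}$$
*On $\Omega_m$, uniformly in $D\in\mathcal D$,*
$$\pi X(D)=\textstyle\sum_{j=1}^m[B_j]_j+O(K). \tag{2.1.4}$$

**PROOF.** We rely on the one-step expansion in Lemma 2.2 below. At step $j$, the letters $U,F,k,T$ without subscripts denote values at $j-1$. Put
$$\delta=|F|/k,\qquad\xi=(e_j/k)^{1/2},\qquad r=\zeta(F+[U])/k .$$
Note that $1/k\le\xi^2$. Call the step *ordinary* if $\xi\le1/10$.

When $\delta\le1/10$, the lemma gives $U_j=(1-\theta^2/k)(U+\Gamma)$ with $\|\Gamma\|_1\le C$. At an ordinary step, every listed product $B$ containing a factor $U$ has $|[B]|\le2k\xi$. Hence $|r|\le\theta(\delta+2\xi)$. The lemma then also gives, for $\|M\|\le1$,
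$$\operatorname{tr}M\Gamma=\frac\zeta k\cdot\frac{r\operatorname{tr}UMU-[UMU]}{1+r}+O(1/k). \tag{2.1.5}$$

*Proof of* (2.1.1). We argue by induction on $j$, with constants that do not depend on $C_*$. We have $F_j=(1-\theta^2/k)(F+\operatorname{tr}\Gamma)$ and $\operatorname{tr}U^2/k=\tau+O(\delta)$. At an ordinary step, (2.1.5) therefore yields
$$F_j=\Big(1-\frac{\theta^2}k\Big)\Big\{\Big(1+\frac{\zeta^2\tau}k\Big)F-\frac\zeta k[U^2-\zeta\tau U]\Big\}+O(\theta^2\delta^2+\xi^2).$$
Put $\omega=\zeta^2\tau/\theta^2$, so that $|\omega|\le1$. Put $\gamma=1-\operatorname{Re}\omega$ and $\kappa=\theta^2\gamma/k$. The coefficient of $F$ has modulus at most $1-\kappa+C/k^2$.

The damping $\kappa$ can be weak near an edge of the spectrum, but then the noise is weak too. Indeed, $U$ is normal with eigenvalues $v(\phi)=(e^{2i\phi}-1)/2i$, and $\bar\zeta=v(\psi)$ for $\psi=\arg(1+g)$. Let Av denote the average over the eigenvalues with weights $|v(\phi)|^2$. Then $\omega=\operatorname{Av}e^{2i(\phi-\psi)}$, so
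$$\operatorname{Av}|v(\phi)-\bar\zeta|^2=\gamma/2,\qquad|\bar\zeta-\zeta\tau|^2=\theta^2|1-\omega|^2\le2\gamma .$$
Consequently $\|U^2-\zeta\tau U\|_2^2\le5\gamma\|U\|_2^2\le6\gamma k$, and
$$|F_j|\le(1-\kappa)|F|+3(\kappa e_j)^{1/2}+C(\theta^2\delta^2+\xi^2).$$

At a step which is not ordinary, $|F_j|\le|F|+C\le|F|+C'\xi^2$. Since $3(\kappa e_j)^{1/2}\le\kappa K+3e_j/K$ and $k\ge K$, every step satisfies
$$(|F_j|-K)_+\le(|F|-K)_++C(e_j/K+\theta^2\delta^2).$$
By the induction hypothesis and (2.0), the terms $\theta^2\delta^2$ up to step $j$ sum to at most $C_*K^2/k_m=K$. Thus $|F_j|\le K+C(C_0+1)K$. This closes the induction if $C_*\ge100$ is large enough.

From now on $C_*$ is fixed. Write $\varepsilon_j=\theta^2\delta+\theta\xi+\xi^2$. By (2.0), (2.1.1) and the Cauchy–Schwarz inequality, sums over the steps up to $j$ satisfy, on $\Omega_j$,
$$\textstyle\sum(\theta^2\delta^2+\xi^2)\le CK,\qquad\sum\varepsilon_l\le CK\log n. \tag{2.1.6}$$

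*Proof of* (2.1.2). At every step $\operatorname{tr}J\Gamma=O(\varepsilon_j)$. This follows from (2.1.5) at ordinary steps and from $\|\Gamma\|_1\le C$ at the others. Hence
$$|\operatorname{tr}J(U_j-(k_j/k_0)U_0)|\le CK\log n$$
for every $J$. So the diagonal of $U_j-(k_j/k_0)U_0$ has $\ell^1$ norm at most $CK\log n$, and its entries are bounded by $2$. Since $\|U_0\|_2^2=k_0$, the claim follows.

*Proof of* (2.1.3). The Cauchy–Schwarz inequality gives $|k_0-T_0|\le k_0$. So either $T_0=0$ or $\operatorname{Re}(1/T_0)\ge1/(2k_0)$. It follows that
$$\operatorname{Re}\hat T_j\ge0,\qquad|\hat T_j|\le\min(|T_0|,\ k_j+k_j^2/k_0). \tag{2.1.7}$$

Let $(U^\sharp,\zeta^\sharp)$ be $(U',\zeta)$ or $(U'^*,\bar\zeta)$, according to the sign. Define $\Gamma^\sharp$ and $r^\sharp$ correspondingly. Put $P=\operatorname{tr}UU^\sharp$, and take $\delta$ to be the larger of its values for $D$ and $D'$.

At an ordinary step, (2.1.5) shows that $\operatorname{tr}\Gamma U^\sharp$ and $\operatorname{tr}U\Gamma^\sharp$ are $O(\varepsilon_j)$. In $\operatorname{tr}\Gamma\Gamma^\sharp$, everything except the product of the two rank-one terms of Lemma 2.2 is $O(1/k)$. Hence
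$$\operatorname{tr}\Gamma\Gamma^\sharp=\frac{\zeta\zeta^\sharp}{k^2}\,\frac{(y_j^*UU^\sharp y_j)(y_j^*U^\sharp Uy_j)}{(1+r)(1+r^\sharp)}+O(1/k)=\frac{\zeta\zeta^\sharp P^2}{k^2}+O(\varepsilon_j).$$
Thus $P_j=P-2\theta^2P/k+\zeta\zeta^\sharp P^2/k^2+O(\varepsilon_j)$, or equivalently
$$T_j=T-\theta^2T^2/k^2+O(\varepsilon_j).$$
This also holds at the other steps, where $T_j-T=O(1)$ and $\varepsilon_j\ge c$. The sequence $\hat T_j$ obeys the same recursion with error $O(1/k)$.

On subtracting, $T-\hat T$ is multiplied by $1-\theta^2(T+\hat T)/k^2$. We have $|T|,|\hat T|\le3k$ and $\operatorname{Re}(T+\hat T)\ge-k\delta$. So this factor has modulus at most $1+\theta^2\delta/k+C/k^2$, and
$$|T_j-\hat T_j|\le|T-\hat T|+C\varepsilon_j .$$
Now apply (2.1.6).

*Proof of* (2.1.4). Let $L_j=\operatorname{tr}\log(W_j-D-z_j)$, with principal logarithms. By (0.1), the functions of $z$
$$\operatorname{tr}\log(-D-w)+m\{\log(1+g)-bg\}\qquad\text{and}\qquad p\int\log(\lambda-z)\,d\rho_D(\lambda)$$
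both have derivative $-mg$, and their difference vanishes at $i\infty$. Let $\bar L$ be their common value at $i\eta_D$. Summing (2.2.2) and using (2.1.6) gives
$$\operatorname{Im}(L_m-\bar L)=-\textstyle\sum_j[B_j]_j+O(K).$$

For real $\lambda$ and $\eta=\eta_D$ we have the elementary bound
$$\Big|\pi1_{\{\lambda\le0\}}+\operatorname{Im}\log(\lambda-i\eta)+\operatorname{Re}\frac\eta{\lambda-i\eta}\Big|\le\frac{C\eta^2}{\lambda^2+\eta^2}.$$
Integrate against the eigenvalue counting measure of $W-D$ and against $p\rho_D$, and subtract. The result is
$$|\pi X(D)+\operatorname{Im}(L_m-\bar L)+\operatorname{Re}F_m|\le C(k_m+|F_m|)\le CK,$$
which proves (2.1.4). □

**LEMMA 2.2.** *In the notation of the preceding proof, suppose $\delta\le1/10$. Then $U_j=(1-\theta^2/k)(U+\Gamma)$, where $\|\Gamma\|_1\le C$ and*
$$\Big\|\Gamma-\frac\zeta k\Big(U^2-\frac{Uy_jy_j^*U}{1+r}\Big)\Big\|_1\le\frac Ck. \tag{2.2.1}$$
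*The rank-one term, including its factor $\zeta/k$, has trace norm at most $2$. Moreover*
$$\operatorname{Im}(L_j-L_{j-1})=\operatorname{Im}\{\log(1+g)-bg\}-[B_j]_j+O(\theta^2\delta^2+\xi^2). \tag{2.2.2}$$
*The constants are absolute.*

**PROOF.** Let $q=y_j^*(W_{j-1}-D-z_{j-1})^{-1}y_j/m$. Since $1/(m\eta_{j-1})=u/k$, we have $1+q=(1+g)(1+r)$. The Sherman–Morrison formula gives
$$\tilde U:=\eta_{j-1}(W_j-D-z_{j-1})^{-1}=U-\frac\zeta k\,\frac{Uy_jy_j^*U}{1+r}.$$
Both $U$ and $\tilde U$ are contractions, so their rank-one difference has trace norm at most $2$. In particular $\|\tilde U\|_2^2\le Ck$ and $\|\tilde U^2-U^2\|_1\le4$.

Moving the spectral parameter by $b/m$ gives $U+\Gamma=\tilde U(I-\zeta\tilde U/k)^{-1}$. Expanding the inverse proves (2.2.1) and the bound on $\|\Gamma\|_1$.

The same two operations give
$$L_j-L_{j-1}=\log(1+q)+\operatorname{tr}\log(I-\zeta\tilde U/k).$$
The first logarithm is principal, by analytic continuation from infinity, because $\operatorname{Im}q\ge0$. It equals $\log(1+g)+\log(1+r)$. The second term is $-bg-\zeta F/k+O(1/k)$.

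The error in (2.2.2) is therefore $\operatorname{Im}\{\log(1+r)-r\}+O(1/k)$. Its first part is $O(\min(|r|,|r|^2))$, and $|r|\le\theta\delta+2\xi+\xi^2$. This proves (2.2.2). □

**3. Comparison with Gaussian fields.** It remains to find the maximum of the martingales in (2.1.4). Lemma 3.1, proved afterwards, allows the quadratic forms in one column to be replaced by Gaussian variables.

**PROOF OF PROPOSITION 1.2.** Put $\Lambda=(\log n)^{10}$. Call step $j$ *early* for $D$ if $k_{j-1}\ge K\Lambda$. If step $j$ is early and $\Omega_{j-1}$ holds, let $\tilde B_j$ be $B_j$ with its diagonal deleted. Otherwise let $\tilde B_j=0$. These matrices are determined by the first $j-1$ columns. Put
$$S(D)=\sum_j[\tilde B_j]_j,\qquad a_j=\frac1{\max(m-j+1,K\Lambda)},\qquad h_j=\frac1m+\frac{a_j\log n}\Lambda .$$
Then $\sum a_j\le\frac12\log n$ and $\sum h_j\le2$. Also $\theta^2/k_0\le1/m$, and $\theta^2/k_{j-1}\le a_j$ at early steps.

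On $\Omega_m$, listed matrices $M_j$ of norm at most $2/K$ satisfy, over any set of steps,
$$\textstyle\sum|[M_j]_j|\le CK\big(\sum\|M_j\|_2^2\big)^{1/2}+CK. \tag{3.0.1}$$
We have $\|B_j\|_2^2\le2\theta^2/k_{j-1}$, and these bounds sum to at most $2\log\Lambda$ over the steps which are not early. At early steps, the diagonal of $B_j$ has squared Hilbert–Schmidt norm at most $Ch_j$, by (2.1.2). Off $\Omega_m$ we use $|X|\le p$ and $|S|\le\sum\|y_j\|_2^2$. Thus (2.1.4) gives
$$E\max_{\mathcal D}|\pi X-S|\le CK(\log\log n)^{1/2}. \tag{3.0.2}$$

For rearrangements $D,D'$, direct expansion gives
$$2\operatorname{tr}\{\operatorname{Im}(\zeta U_j)\operatorname{Im}(\zeta U_j')\}=\theta^2\operatorname{Re}(T_j^+-T_j^-). \tag{3.0.3}$$
So at early steps, on $\Omega_{j-1}$, (2.1.2) and (2.1.3) yield
$$2\operatorname{tr}\tilde B_j\tilde B_j'=(\theta/k_{j-1})^2\operatorname{Re}(\hat T_{j-1}^+-\hat T_{j-1}^-)+O(h_j). \tag{3.0.4}$$
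Take $D'=D$ and use (2.1.7). For every $D$, every $j$ and every sample point we obtain
$$2\|\tilde B_j\|_2^2\le a_j+Ch_j,\qquad\|\tilde B_j\|\le2/(K\Lambda). \tag{3.0.5}$$

*Proof of* (1.2.1). Two members of a cell have $|T_0^-|\le K$. By (2.1.1), (2.1.3) and (2.1.7), on $\Omega_m$,
$$\|U_j-U_j'\|_2^2=2\operatorname{Re}T_j^-+O(K)\le CK\log n .$$
Hence $\|B_j-B_j'\|_2^2\le Ch_j$ at early steps. By (3.0.1) and (2.1.4), $X$ varies by at most $CK(\log\log n)^{1/2}$ within a cell on $\Omega_m$. We may therefore keep one representative from each cell.

Let $\lambda=2(H/\log n)^{1/2}$, so that $1\le\lambda\le K$. Consider the logarithm of the sum of $\exp(\pm\lambda\sum_{l\le j}[\tilde B_l]_l)$ over representatives and signs. Apply Lemma 3.1 conditionally on the first $j-1$ columns, with exactly matching Gaussian covariances. By Jensen's inequality and (3.0.5), the expected increase at step $j$ is at most
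$$\tfrac12\lambda^2(a_j+Ch_j)(1+C/\log^2n)+C/n .$$
Summing over $j$, we find that over the representatives
$$E\max|S|\le H/\lambda+\tfrac14\lambda\log n+CK=(H\log n)^{1/2}+CK .$$
With (3.0.2), this proves (1.2.1).

*Proof of* (1.2.2). Let $Z_1,\dots,Z_m$ be centered Gaussian fields on $\mathcal D$, independent of each other and of $Y$, with covariances $E(2\operatorname{tr}\tilde B_j\tilde B_j')$. Put $Z=\sum Z_j$ and
$$\Phi_j=E\log\sum_{D}\exp\Big\{K\sum_{l\le j}[\tilde B_l]_l+K\sum_{l>j}Z_l\Big\}.$$
By (3.0.4), the covariance of $Z_j$ differs from $2\operatorname{tr}\tilde B_j\tilde B_j'$ by $O(h_j)$ on $\Omega_{j-1}$. On the exponentially unlikely complement it differs by $O(1)$.

Apply Lemma 3.1 conditionally on the earlier columns and the later Gaussian fields. It gives
$$|\Phi_j-\Phi_{j-1}|\le CK^2(a_j/\log^2n+h_j).$$
Hence $|\Phi_m-\Phi_0|\le CK^2$. Since $\log|\mathcal D|\le K^2$, we get $|E\max S-E\max Z|\le CK$. With (3.0.2), this is the first assertion.

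Since $u\ge c_0$, we have $k_0\ge m\theta^2\ge cn$. Let $s$ be the value of $s_j$ at the last early step. It is of exact order $1/(K\Lambda)$. By (2.1.7),
$$\log\Big|\frac{1+s_jT_0}{1+s_{j-1}T_0}\Big|=\log|1+(s_j-s_{j-1})\hat T_{j-1}|=\frac{\theta^2}{k_{j-1}^2}\big(\operatorname{Re}\hat T_{j-1}+O(1)\big).$$
So the sum of (3.0.4) telescopes:
$$EZ(D)Z(D')=\log|1+sT_0^+|-\log|1+sT_0^-|+O(1).$$

For all pairs, $|T_0^+|\le2p$ and $\operatorname{Re}T_0^-=\frac12\|U_0-U_0'\|_2^2$. For $D'=D$ we have $T_0^-=0$. Also $\operatorname{tr}\operatorname{Im}(\zeta U_0)=k_0\operatorname{Im}(bg)=k_0|b|\theta$. Thus (3.0.3) and the Cauchy–Schwarz inequality give, for $D'=D$,
$$\operatorname{Re}T_0^+\ge2k_0^2|b|^2/p\ge cn .$$
Combining these facts,
$$E(Z(D)-Z(D'))^2\ge2\log\big(1+\tfrac12s\|U_0-U_0'\|_2^2\big)-C .$$
Since $K\Lambda\le n^{1/2}(\log n)^{11}$, the second assertion follows. □

**LEMMA 3.1.** *Let $y$ have at most $n$ independent coordinates satisfying the conditions on the elements of $Y$. Let $\nu$ be a probability measure on a finite set. Let $B(a)$ be real symmetric matrices with zero diagonals, $\|B(a)\|\le2/\Lambda$ and $\|B(a)\|_2^2\le v$. Let $Z$ be a centered Gaussian field with*
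$$|EZ(a)Z(a')-2\operatorname{tr}B(a)B(a')|\le h\qquad\text{for all }a,a'.$$
*Then*
$$\Big|E\log\int e^{y^*B(a)y}d\nu-E\log\int e^{Z(a)}d\nu\Big|\le C\Big(\frac v{\log^2n}+h+\frac1n\Big).$$

**PROOF.** Put $\varepsilon=2/\Lambda$, and take $Z$ independent of $y$. Let
$$\varphi(t)=E\log\int\exp\{t^{1/2}y^*B(a)y+(1-t)^{1/2}Z(a)\}\,d\nu .$$
Let $\nu_1$ be the probability measure proportional to the integrand times $\nu$. Brackets $\langle\cdot\rangle$ denote the average over independent $a,a'$ drawn from $\nu_1$, and $B=B(a)$, $B'=B(a')$. Gaussian integration by parts gives, for $0<t<1$,
$$\varphi'(t)=\tfrac12t^{-1/2}E\langle y^*By\rangle-E\langle\operatorname{tr}(B^2-BB')\rangle+O(h). \tag{3.1.1}$$
We show that the first two terms nearly cancel.

First we limit the dependence of $\nu_1$ on $y$. Let $\nu_0$ be the probability measure proportional to $\exp\{(1-t)^{1/2}Z\}\,\nu$, and put $\psi(s)=\log\int\exp(st^{1/2}y^*By)\,d\nu_0$. By convexity, the relative entropy of $\nu_1$ with respect to $\nu_0$ is
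$$\psi'(1)-\psi(1)\le\psi(2)-2\psi(1).$$
Jensen's inequality and (0.3) give $E\psi(1)\ge0$ and $E\psi(2)\le Cv$. Since $\nu_0$ is independent of $y$, the variational inequality for entropy shows that, for any function $\Psi(y,a,a')$ and any $s>0$,
$$E\langle\Psi\rangle\le s^{-1}\Big(Cv+\max_{a,a'}\log Ee^{s\Psi}\Big). \tag{3.1.2}$$
With $s=1/\varepsilon$ and (0.3), this gives
$$|E\langle[B^2]\rangle|+|E\langle[BB']\rangle|\le C\varepsilon v. \tag{3.1.3}$$

Next put $x=By$ and $\chi_i=x_i^21_{\{x_i^2>\varepsilon\}}$. If $P_{\mathcal I}$ is the projection on the coordinates in $\mathcal I$, then
$$\textstyle\sum_i\chi_i\le\max_{\mathcal I}\{2y^*BP_{\mathcal I}By-\varepsilon|\mathcal I|\}.$$
The matrix $BP_{\mathcal I}B$ has norm at most $\varepsilon^2$ and rank at most $|\mathcal I|$. Take $s=c/\varepsilon^2$, apply (0.3), and sum over $\mathcal I$. We get $E\exp(s\sum\chi_i)\le(1+e^{C-c/\varepsilon})^n$. By (3.1.2),
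$$\textstyle\sum_iE\langle\chi_i\rangle\le C\varepsilon^2v+n^{-2}. \tag{3.1.4}$$

Now fix $i$, and condition on $Z$ and on all coordinates but $y_i$. The zero diagonal makes $x_i$ independent of $y_i$. Write $\langle\cdot\rangle_s$ for the average with $y_i$ replaced by $s$; varying $s$ tilts the measure by $\exp(2t^{1/2}sx_i)$. Let $f(s)=\langle x_i\rangle_s$, and let $q(s)$ be the corresponding variance of $x_i$. Then $f'=2t^{1/2}q$.

For an independent copy $\tilde y_i$ of $y_i$,
$$Ey_if(y_i)=\tfrac12E(y_i-\tilde y_i)\{f(y_i)-f(\tilde y_i)\},$$
$$\tfrac12E(y_i-\tilde y_i)^2q(y_i)=Eq(y_i)+\tfrac12E(y_i^2-1)\{q(y_i)-q(\tilde y_i)\}.$$
Let $\operatorname{osc}q$ be the oscillation of $q$ between $y_i$ and $\tilde y_i$. The mean value theorem yields
$$|\tfrac12t^{-1/2}Ey_if(y_i)-Eq(y_i)|\le CE\{(1+y_i^2+\tilde y_i^2)\operatorname{osc}q\}. \tag{3.1.5}$$

To bound the oscillation, clip $x_i$ to $[-\varepsilon^{1/2},\varepsilon^{1/2}]$, and let $q_0(s)$ be the variance of the clipped variable. Expanding the variance, and differentiating $q_0$, give
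$$|q-q_0|\le5\langle\chi_i\rangle_s,\qquad|q_0'|\le4\varepsilon^{1/2}\langle x_i^2\rangle_s .$$
Each of $\chi_i$ and $x_i^2$ is the sum of a nondecreasing and a nonincreasing nonnegative function of $x_i$. The averages of such functions are monotone in $s$, so they are controlled by their values at the two endpoints. Therefore
$$\operatorname{osc}q\le C\sum_{s\in\{y_i,\tilde y_i\}}\big\{\varepsilon^{1/2}|y_i-\tilde y_i|\langle x_i^2\rangle_s+\langle\chi_i\rangle_s\big\}.$$

Use this bound when $|y_i|,|\tilde y_i|\le\log n$. Otherwise use $q\le\sum_{l\ne i}y_l^2$; by the sub-Gaussian tails, this case contributes $O(n^{-2})$ in total. Remove the conditioning in (3.1.5) and sum over $i$. The variances sum to $\langle y^*(B^2-BB')y\rangle$, so
$$\big|\tfrac12t^{-1/2}E\langle y^*By\rangle-E\langle y^*(B^2-BB')y\rangle\big|\le C\log^3n\,\Big\{\varepsilon^{1/2}E\langle y^*B^2y\rangle+\sum_iE\langle\chi_i\rangle\Big\}+Cn^{-2}.$$
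By (3.1.3) and (3.1.4), the right side is $O(v/\log^2n+1/n)$. Insert this and (3.1.3) in (3.1.1), and integrate over $t$. □

Finally, suppose the elements are complex, as in the last sentence of Theorem 1.1. Lemmas 1.3 and 1.4 and Section 2 are unchanged, since (0.2) applies to the $2p\le n$ real coordinates of $\sqrt2(\operatorname{Re}y,\operatorname{Im}y)$.

For Hermitian $B$ with zero diagonal, $\sqrt2\,y^*By$ is a quadratic form in those coordinates. Its real symmetric matrix $B_{\mathbb R}$ has zero diagonal, $\|B_{\mathbb R}\|\le\|B\|$ and $\operatorname{tr}B_{\mathbb R}B_{\mathbb R}'=\operatorname{tr}BB'$. The argument of this section thus proves Proposition 1.2 with $\sqrt2X$ in place of $X$, and Section 1 then gives the complex case. □
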